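# Constrained Flocking Without Connectivity or Feasibility Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—In constrained flocking, each of $m$ agents repeatedly steers toward the projection, onto its own closed convex set, of the average state of its neighbors. Existing convergence theorems assume that the sets have a common point and that the neighbor graphs remain jointly connected. We show that both assumptions can be dropped when the agents move according to their states and sense only within a fixed range. Clocks may be unsynchronized, with update intervals bounded above and below. For headings constrained to intervals, and for velocities constrained to compact convex sets, every state converges, even under one-directional sensing. Agents that keep interacting agree, so the flock sorts itself into groups with compatible constraints. If sensing is reciprocated within a bounded time, velocities converge at rate $O(t^{-1/2})$ for arbitrary closed convex sets, uniformly over the sets and the dimension. No larger uniform exponent is possible. Finally, for compact semialgebraic velocity constraints with a common point, nearly aligned connected flocks keep their nearest neighbor links for every sensing range if and only if the sets satisfy an error bound with exponent greater than $1/2$.

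## I. INTRODUCTION

In the flocking model of Vicsek et al. [2], each agent adopts the average heading of the agents near it. Its linear version was analyzed in [3], and an asynchronous version with continuous turning in [4]. Liu, Nedić and Başar [1] combined the latter with the constrained consensus algorithm of [5], so that each heading is confined to a private interval. Their theorem gives consensus under two hypotheses: the intervals have a common point, and the neighbor graphs are repeatedly jointly strongly connected. They left convergence rates open.

A flock can verify neither hypothesis. Each agent knows only its own constraint, and the neighbor graphs are produced by the motion that is being analyzed. Related work on constrained consensus treats delays [6], rates for regular families of sets [7], general paracontractions [8] and state-dependent random links [9]. It too assumes a common point and some form of connectivity.

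More is known without constraints. Averaging with reciprocal interactions converges with no connectivity assumption [10]–[13], and convergence times of position-dependent flocks are studied in [14], [15]. Recent results for directed interactions, such as [16], assume a rooted graph. These arguments do not carry over to the model of [1]. Unsynchronized clocks can make sensing one-directional even when all agents have the same range. In more than one dimension, a projection can leave the convex hull of the current states. If the sets have no common point, the usual Lyapunov function, a distance to such a point, does not exist.

This paper closes the loop between states and neighbors and proves three results, which to our knowledge are new.

1. For interval constraints on headings or compact convex constraints on velocities, a limited sensing range forces convergence. Connectivity, feasibility and reciprocity are not needed (Theorem 1).
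2. With reciprocal sensing, constrained velocities converge at the optimal uniform rate $t^{-1/2}$, with no regularity or boundedness assumption on the sets (Theorem 2).
3. For compact semialgebraic velocity constraints with a common point, we determine exactly when nearly aligned flocks stay together (Theorem 3).

The mechanism is that an agent's time-averaged velocity satisfies its own constraint. Two agents that are close at time $t$ therefore have feasible velocities within $O(1/t)$ of each other. An infeasibility of this size costs only $O(1/t^2)$ per projection.

Several tools are borrowed. The quantity $tv-p$, for velocity $v$ and position $p$, is familiar from Illner's work on hard spheres [17]. Weighting by an absolute probability sequence follows [1], [18]. The last step in the proof of Theorem 1 adapts an argument for paracontractions [19]. Part (a) of Theorem 3 uses the Łojasiewicz length argument; see [20].

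### A. Preliminaries

Write $[m]=\{1,\dots,m\}$. A prime denotes transposition and $\|\cdot\|$ the Euclidean norm. For a nonempty closed convex set $Y$, let $P_Y$ be the projection onto $Y$ and $d(z,Y)$ the distance from $z$ to $Y$. We need a form of the projection inequality in which the reference point may be infeasible.

**Lemma 1:** Let $X$ be a random vector with finitely many values, $w=P_Y[\mathbb EX]$ and $\sigma^2=\mathbb E\|X-w\|^2$. Then, for every $z$,
$$\|w-z\|^2+\tfrac12\sigma^2\le \mathbb E\|X-z\|^2+2d(z,Y)^2 .$$

**Proof:** Put $h=\mathbb EX-w$. Then $\|h\|\le\sigma$ and $h'(w-P_Y[z])\ge0$, so $h'(w-z)\ge-\sigma d(z,Y)$. Now use
$$\mathbb E\|X-z\|^2=\sigma^2+2h'(w-z)+\|w-z\|^2$$
and $2\sigma d\le\sigma^2/2+2d^2$. ∎

### B. Organization

Section II recalls the update rule. Section III adds the motion and states the convergence theorem. Section IV states the results on rates and cohesion. The theorems are proved in Section V.

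## II. ASYNCHRONOUS CONSTRAINED FLOCKING

There are $m>1$ agents. Agent $i$ has a nonempty closed convex set $C_i\subset\mathbb R^n$ and a state $x_i(t)$, with $x_i(0)\in C_i$. The intersection $C=\bigcap_iC_i$ may be empty. After a choice of time unit, the event times of agent $i$ satisfy
$$0<t_{i1}\le T,\qquad 1\le t_{i(k+1)}-t_{ik}\le T. \tag{1}$$
The clocks of different agents are otherwise unrelated.

At time $t_{ik}$, agent $i$ senses a set of neighbors $N_i(t_{ik})$, which includes $i$, and computes the way-point
$$w_{ik}=P_{C_i}\Big[\frac1{|N_i(t_{ik})|}\sum_{j\in N_i(t_{ik})}x_j(t_{ik})\Big]. \tag{2}$$
Its state is constant before $t_{i1}$. On $[t_{ik},t_{i(k+1)}]$ it is
$$x_i(t)=x_i(t_{ik})+\mu_{ik}(t)\big(w_{ik}-x_i(t_{ik})\big), \tag{3}$$
where $\mu_{ik}$ is any continuous function into $[0,1]$ that starts at $0$ and ends at $1$. Thus $x_i(t)\in C_i$ at all times.

For scalar headings this is the system of [1, Section IV]. Theorem 2 of [1] asserts convergence to a common heading in $C$ when $C\ne\emptyset$ and the neighbor graphs, listed along the merged event times, are repeatedly jointly strongly connected. Positions play no role in that statement.

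## III. FLOCKING WITH A LIMITED SENSING RANGE

Let the position of agent $i$ obey $\dot p_i=f(x_i)$. We consider two models.

- In the *heading model*, each $C_i$ is a compact interval in $[0,2\pi)$ and $f(x)=(\cos x,\sin x)'$.
- In the *velocity model*, $n$ is arbitrary and $f(x)=x$.

**Assumption 1 (Limited range):** There is an $r>0$ such that $j\in N_i(t_{ik})$ implies $\|p_j(t_{ik})-p_i(t_{ik})\|\le r$.

This covers the *nearest neighbor rule*, under which every agent within distance $r$ is sensed. It also permits unequal ranges, restricted fields of view and arbitrary sensing failures.

Let $\mathbb G_\infty$ be the undirected graph that joins two agents if one of them senses the other infinitely often.

**Theorem 1:** Let Assumption 1 hold. Consider any trajectory of the heading model, or any trajectory of the velocity model with bounded velocities. Then each $x_i(t)$ converges to a limit $x_i^*\in C_i$. Agents in the same connected component of $\mathbb G_\infty$ have the same limit.

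Velocities are automatically bounded if all the $C_i$ are compact. They are also bounded if $C\neq\emptyset$, since (2) and (3) preserve balls centered in $C$.

The constraint sets of each component of $\mathbb G_\infty$ thus have a common point. In particular, if $\mathbb G_\infty$ is connected, then $C\ne\emptyset$ and the agents agree on a point of $C$. Feasibility is a conclusion here, and neither the directions of the links nor the times between their occurrences matter.

**Remark 1:** Theorem 1 fails if (2) is replaced by the component-wise projections of [1, Section III]. Take four agents on a line, with $t_{ik}=k$ and linear $\mu_{ik}$. Every agent has the component $[-2,2]$. Agent 1 also has $[1,2]$, and agent 2 also has $[-2,-1]$. Write the velocities as $(a,-a,b,-b)$ and start from $(a,b)=(1,0)$. Use the component $[-2,2]$ except in the last of the following ten steps.

- Averaging within $\{1,3\}$ and $\{2,4\}$ gives $(\frac12,\frac12)$.
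- Averaging within $\{1,2\}$ gives $(0,\frac12)$.
- Averaging within $\{1,4\}$ and $\{2,3\}$ gives $(-\frac14,\frac14)$, which is kept for five more steps.
- Averaging over all agents gives $(0,0)$.
- Projecting agents 1 and 2 onto their small components gives $(1,0)$.

The ten values of $a$ sum to zero. Alternate this cycle with the one in which agents 3 and 4 exchange roles. The positions are then periodic, so Assumption 1 holds for large $r$, but the velocities do not converge.

## IV. CONVERGENCE RATE AND COHESION

This section concerns the velocity model. Let $D_0$ and $V_0$ be the diameters of the initial positions and of the initial velocities.

**Assumption 2 (Reciprocity):** If $i$ senses $j$ at time $t$, then $j$ senses $i$ at some time in $[t-T,t+T]$.

This is a bounded round-trip condition of the kind used in [12]. It holds for the nearest neighbor rule with synchronized clocks. With unsynchronized clocks, it holds if each agent senses those agents that have come within a distance $r_0$ since its previous event. If relative speeds are at most $v$, that rule satisfies Assumption 1 with $r=r_0+Tv$.

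**Theorem 2:** Let Assumptions 1 and 2 hold in the velocity model, with arbitrary nonempty closed convex sets $C_i$. Then the conclusions of Theorem 1 hold. Moreover, there is a constant $K$, depending only on $m$ and $T$, such that
$$\|x_i(t)-x_i^*\|\le K\,\frac{r+D_0+\tau V_0}{\sqrt{t+\tau}} \tag{4}$$
for all $i\in[m]$, $t\ge0$ and $\tau\ge1$.

The proof works unchanged in a real Hilbert space. On a prescribed graph, by contrast, averaged projections onto two intersecting convex sets can fail to converge in norm [21].

The exponent in (4) is optimal, already for two lines in the plane.

**Proposition 1:** For every $r>0$ and integer $t\ge1$, there is a synchronized two-agent system under the nearest neighbor rule with $D_0=0$, $V_0\le r/t$ and $\|x_1(t)-x_1^*\|\ge r/(12\sqrt t)$.

**Proof:** Let $\sin\alpha=(2t)^{-1/2}$, $a=(r/4)\sin\alpha$ and $t_{ik}=k$. Start both agents at one point with velocities $a(\cos\alpha,\pm\sin\alpha)'$, and let $C_1,C_2$ be the lines that these vectors span. While the agents are neighbors, each update multiplies both velocities by $\cos^2\alpha$. Their separation is then at most
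$$2a\sin\alpha\,(1+\sin^{-2}\alpha)\le r.$$
So they remain neighbors and $x_1^*=0$. Finally, $V_0=r/(4t)$ and $\|x_1(t)\|\ge a\cos^{2t}\alpha\ge a/2\ge r/(12\sqrt t)$. ∎

Theorem 2 limits how far a flock can search for a common velocity before it breaks up. To make this precise, let the $C_i$ be compact with $C\neq\emptyset$, and define
$$\omega(\rho)=\max\big\{d(x_1,C):\ x_i\in C_i,\ \|x_i-x_j\|\le\rho\text{ for all }i,j\big\}.$$

Consider the nearest neighbor rule, and let $\mathbb G_0$ be the graph of pairs whose initial distance is less than $r$. Call the family $\{C_i\}$ *cohesive* if the following holds for every $r$, every $T$ and every initial placement with $\mathbb G_0$ connected: there is a $\rho>0$ such that, on every trajectory with $V_0\le\rho$, all pairs in $\mathbb G_0$ stay within distance $r$ forever. By Theorem 1, such a flock agrees on a point of $C$.

**Theorem 3:** Let the $C_i$ be compact and convex, with $C\ne\emptyset$.

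(a) If $\omega(\rho)=O(\rho^\gamma)$ as $\rho\to0$ for some $\gamma>1/2$, then the family is cohesive.

(b) If the family is cohesive, then $\omega(\rho)=o(\rho^{1/2})$.

(c) If the sets are semialgebraic, the condition in (a) is necessary and sufficient.

Intersecting polytopes are cohesive, since Hoffman's bound gives $\gamma=1$. Two externally tangent discs are not, since for them $\omega(\rho)$ has order $\rho^{1/2}$. Compatible constraints can therefore break the links of a flock whose initial disagreement is arbitrarily small.

## V. ANALYSIS

### A. Way-Points and Backward Walks

Set $t_{i0}=0$ and $w_{i0}=x_i(0)$. A *node* is a pair $e=(i,k)$ with $k\ge0$. It has owner $i$, time $t_e=t_{ik}$, position $p_e=p_i(t_e)$ and value $w_e=w_{ik}$. For $k\ge1$, its *predecessor* is $(i,k-1)$.

At time $t$, the *active* nodes of agent $i$ are its last node with $t_e\le t$ and the predecessor of that node. Before $t_{i1}$ both are $(i,0)$. Denote their values by $y_i^+(t)$ and $y_i^-(t)$, respectively. Active nodes have times greater than $t-2T$, and $x_i(t)$ is a convex combination of their values.

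The average in (2) at a node $e$ is therefore a convex combination $\sum_b\lambda_{eb}w_b$. Here $b$ ranges over the *parents* of $e$, that is, the nodes of the sensed agents that are active just before $t_e$. We use two facts.

- Every parent satisfies $t_e-2T\le t_b<t_e$.
- The predecessor has weight at least $1/m$, and each sensed agent owns a parent of weight at least $1/(2m)$.

Put $\sigma_e^2=\sum_b\lambda_{eb}\|w_b-w_e\|^2$. By convexity,
$$\|x_j(t_e)-w_e\|\le\sqrt m\,\sigma_e\quad\text{for every agent }j\text{ sensed at }e. \tag{5}$$
Taking $j$ to be the owner bounds the distance from $w_e$ to the value of its predecessor.

A *backward walk* is a Markov chain that moves from each node to one of its parents, and to the predecessor with probability at least $1/m$. The *natural* walk uses the probabilities $\lambda_{eb}$.

A walk can jump a distance $r$ at every step. The next lemma shows that these jumps do not accumulate while its value is nearly constant.

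**Lemma 2:** Let Assumption 1 hold, let all speeds be at most $\bar v$, and put $\kappa=m(r+8T\bar v)$. Let $L\ge1$ be an integer. Start a backward walk at a node $a$ with $t_a>L$, and stop it at the first node $b$ with $t_b\le t_a-L$. Let $Q$ be the expected sum of the squared norms of the increments of its value. Then
$$\Big(\mathbb E\big\|p_a-p_b-(t_a-t_b)f(w_a)\big\|^2\Big)^{1/2}\le\kappa+m^{1+L/2}L^2\sqrt Q .$$

**Proof:** By (1), the walk makes at most $mL$ steps. Call a node $(j,l)$ with time greater than $t_a-L$ *covered* if the walk visits some $(j,k)$ with $k\ge l$. After the first such visit, the walk reaches $(j,l)$ through predecessors with probability at least $m^{-L}$. So, if $Z$ is the maximum of $\|w_e-w_a\|$ over covered nodes,
$$\mathbb EZ^2\le m^L\,\mathbb E\sum_{e\text{ visited}}\|w_e-w_a\|^2\le m^L(mL)^2Q. \tag{6}$$

Now erase loops. From $a$, pass to the last visited node with the same owner, take the next step of the walk, and repeat. This joins $a$ to $b$ by at most $m-1$ single steps, together with pieces that each follow one agent. The pieces occupy nonoverlapping time intervals.

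Consider $g(e)=p_e-t_ef(w_a)$. A single step changes $g$ by at most $r+4T\bar v$. Along a piece that follows agent $j$, the change is the integral of $f(x_j(t))-f(w_a)$. For $t\ge t_a-L+2T$, both active nodes of $j$ are covered. Since $f$ is 1-Lipschitz, the integrand then has norm at most $Z$. The remaining times have total length at most $4T$, and there its norm is at most $2\bar v$. Hence $\|g(a)-g(b)\|\le\kappa+LZ$, and (6) finishes the proof. ∎

### B. Convergence

**Lemma 3:** Under the hypotheses of Theorem 1, $f(w_e)-p_e/t_e\to0$ as $t_e\to\infty$.

**Proof:** Fix $L$. Below, $K_L$ denotes constants that may depend on $L$ and on the trajectory, but not on the starting node $a$. The constant $\kappa$ does not depend on $L$.

*Velocity model.* Put $u_e=t_ew_e-p_e$ and $M(t)=\max_{t_e\le t}\|u_e\|$. Bounded speeds give $M(t)=O(t)$, and we must show that $M(t)=o(t)$.

Let $t_a\ge2L$ and $z=p_a/t_a$. Run the natural walk from $a$ as in Lemma 2. Suppose that it steps from a node $e$ with owner $j$. Then $t_a-t_e<L$ and $\|p_e-p_a\|\le K_L$. The time average $(p_e-p_j(0))/t_e$ belongs to $C_j$, so $d(z,C_j)\le K_L/t_a$. Summing Lemma 1 along the walk gives
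$$\|w_a-z\|^2+\tfrac12Q\le\mathbb E\|w_b-z\|^2+K_L/t_a^2. \tag{7}$$
We also have $\mathbb E\|w_b-w_a\|^2\le mLQ$ and
$$t_a(w_b-z)=u_b+\big[p_b+(t_a-t_b)w_a-p_a\big]+(t_a-t_b)(w_b-w_a).$$
Multiply (7) by $t_a^2$ and apply Lemma 2 to the bracket. This yields
$$\|u_a\|^2+\tfrac12t_a^2Q\le\big(M(t_a-L)+\kappa+K_L\sqrt Q\big)^2+K_L .$$
Since $M(t)=O(t)$, the terms on the right that contain $Q$ are at most $K_L(t_a\sqrt Q+Q)$. For large $t_a$ this is at most $\frac12t_a^2Q+K_L$. Therefore
$$M(t)^2\le\big(M(t-L)+\kappa\big)^2+K_L$$
for all large $t$. Either $M$ is bounded, or $M(t)\le M(t-L)+\kappa+1$ eventually. In both cases $\limsup M(t)/t\le(\kappa+1)/L$, and $L$ is arbitrary.

*Heading model.* The value of the predecessor of $e$ lies in the owner's interval. So $w_e$ lies between that value and the average in (2). By moving weight to the predecessor, we obtain a backward walk whose values form a martingale in $[0,\bar\theta]$, where $\bar\theta=\max\bigcup_iC_i<2\pi$.

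Take nodes $a$ with $t_a\to\infty$, $w_a\to\theta$ and $p_a/t_a\to q$. It suffices to show that $q=f(\theta)$.

Put $b_0=a$. While $t_{b_k}>L$, let $b_{k+1}$ be the stopping node of Lemma 2 for the walk continued from $b_k$. This ends at a node $b_\nu$ with $\nu\le t_a/L$. Set
$$\xi=p_a-\sum_{k<\nu}(t_{b_k}-t_{b_{k+1}})f(w_{b_k})-t_{b_\nu}f(w_{b_\nu}).$$
The martingale has expected quadratic variation at most $4\pi^2$. Lemma 2 and the Cauchy–Schwarz inequality thus give
$$\mathbb E\|\xi\|\le\kappa t_a/L+K_L(1+\sqrt{t_a}).$$

Fix $\epsilon>0$. By optional stopping, the martingale never falls below $w_a-\epsilon$ with probability at least $\beta=\epsilon/(2\pi+\epsilon)$. Some path in this event has $\|\xi\|\le\mathbb E\|\xi\|/\beta$. On that path, $(p_a-\xi)/t_a$ lies in the convex hull of $f([w_a-\epsilon,\bar\theta])$. Let $t_a\to\infty$, then $L\to\infty$, then $\epsilon\to0$. We get $q\in\operatorname{conv}f([\theta,\bar\theta])$. By symmetry, $q\in\operatorname{conv}f([0,\theta])$.

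Choose $\theta^\circ\in(\bar\theta,2\pi)$. The two arcs lie on opposite sides of the line through $f(\theta)$ and $f(\theta^\circ)$, and they touch it only at $f(\theta)$. So their convex hulls meet only at $f(\theta)$, and $q=f(\theta)$. ∎

**Proof of Theorem 1:** If $b$ is a parent of $e$, then $p_e/t_e-p_b/t_b\to0$ as $t_e\to\infty$. Since $f$ is continuous and injective on a compact set containing all states, Lemma 3 gives
$$\max_{b\text{ parent of }e}\|w_b-w_e\|\to0. \tag{8}$$
Choose times tending to infinity along which all $2m$ active values converge. By (8), the two values of agent $i$ have the same limit $z_i\in C_i$.

Let $\epsilon>0$ be so small that distinct points among the $z_i$ are more than $3\epsilon$ apart. Take one of the chosen times so late that each active value is within $\epsilon$ of its limit, and that the values of any two parents of a later node are within $\epsilon$ of each other.

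We claim that every later value of each agent $i$ is within $\epsilon$ of $z_i$. Proceed by induction over event times. If $i$ senses $j$, comparing a parent owned by $j$ with the predecessor gives $\|z_i-z_j\|\le3\epsilon$, so $z_j=z_i$. The average in (2) is then within $\epsilon$ of $z_i$. So is its projection, because $z_i\in C_i$. This proves the claim, and hence $x_i(t)\to z_i$.

Two agents with different limits have different limiting velocities. Their distance tends to infinity, so they are not adjacent in $\mathbb G_\infty$. ∎

### C. Absolute Probability Sequence

If the projections are omitted, the events at time $t$ act on the $2m$ active values by a stochastic matrix $A(t)$. For an agent that updates, $y_i^-$ receives the old $y_i^+$, and $y_i^+$ receives the combination with weights $\lambda_{eb}$. The other values are unchanged.

**Lemma 4:** Let Assumption 2 hold. There are stochastic vectors $\pi(t)=(\pi_i^\pm(t))$, right-continuous and constant between event times, such that $\pi'(t-)=\pi'(t)A(t)$ at event times and $\pi_i^+(t)\ge\delta$ for all $i$ and $t$. The constant $\delta>0$ depends only on $m$ and $T$.

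**Proof:** Fix $i$ and $s$. Run the scalar linear recursion given by the matrices $A(t)$, $t>s$, from $y_i^+(s)=1$ and all other entries zero. Each new value is at least $1/m$ times that of its predecessor. Put $\lambda=m^{-4T-1}$. If $y_j^+(t)\ge h$, then $y_j^+\ge\lambda h$ on $[t,t+4T]$ and $y_j^-\ge\lambda h$ on $[t+T,t+4T]$.

Say that a set $G$ of agents *holds $h$ at time $t$* if both entries of each member are at least $h$ throughout $[t-T,t]$. The set $\{i\}$ holds $\lambda$ at time $s+2T$.

Suppose that $G$ holds $h$ at time $t$. Its entries remain at least $h$ until the first time $t_1>t$, if there is one, at which a member $j$ senses a nonmember $k$. They then remain at least $\lambda h$ until $t_1+3T$. By Assumption 2, agent $k$ senses $j$ at some time $t_2\in[t_1-T,t_1+T]$, so $y_k^+(t_2)\ge\lambda h/m$. It follows that $G\cup\{k\}$ holds $\lambda^2h/m$ at time $t_1+3T$.

There are at most $m-1$ such enlargements. Hence $y_i^+(t)\ge\delta_0=\lambda(\lambda^2/m)^{m-1}$ for all $t\ge s$. Now propagate the uniform vector backward from a horizon $H$. Its $(i,+)$ entry at any time $s\le H$ is at least $\delta=\delta_0/(2m)$. A diagonal subsequence as $H\to\infty$ gives $\pi$. ∎

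For points $z_1,\dots,z_m$, put
$$F_z(t)=\sum_{i,\pm}\pi_i^\pm(t)\|y_i^\pm(t)-z_i\|^2 .$$
Suppose that $z_i=z_j$ whenever $i$ senses $j$ at time $t$. Then Lemmas 1 and 4 give
$$F_z(t)+\frac\delta2\sum_{e:\,t_e=t}\sigma_e^2\le F_z(t-)+2\sum_{i\text{ updating at }t}d(z_i,C_i)^2. \tag{9}$$

### D. The Rate

**Proof of Theorem 2:** In this proof, $c$ denotes constants that depend only on $m$ and $T$. We choose a large constant $\Lambda=\Lambda(m,T)$, on which the constants $c$ do not depend. It suffices to treat $\tau\ge\Lambda^2$, since replacing $\tau$ by $\Lambda^2\tau$ only changes $K$.

Shift time so that the process starts at $\tau$, and define
$$\tilde p_i(t)=\tau x_i(\tau)+\int_\tau^tx_i(s)\,ds,\qquad q_i(t)=\tilde p_i(t)/t\in C_i .$$
When $i$ senses $j$, we have $\|\tilde p_i-\tilde p_j\|\le R=r+D_0+\tau V_0$. Rescale positions, velocities and sets so that $R=1$. Let
$$W(t)^2=\sum_{i,\pm}\pi_i^\pm(t)\,\|t\,y_i^\pm(t)-\tilde p_i(t)\|^2 .$$

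Call a time $s$ *good* if $W(s)\le\Lambda\sqrt s$ and $W(t)\le2\Lambda\sqrt t$ on $[\tau,s]$. The time $\tau$ is good, because $W(\tau)=0$. Let $s$ be good. At each event time $t\le s$ of agent $i$, the bounds on $W(t)$ and $W(t-)$ give
$$\|y_i^+(t)-y_i^-(t)\|\le\frac{4\Lambda}{\sqrt{\delta t}}\le\frac4{\sqrt\delta}. \tag{10}$$
Set
$$M=\Lambda\sqrt s,\qquad L=\sqrt{s/\Lambda},\qquad S(t)=s^2\sum_{s<t_e\le t}\sigma_e^2 .$$
Then $1\le L\le M$. Let $s_1$ be the first time at which $S$ exceeds $\Lambda^{1/4}M$, or $s+L$ if that comes sooner. We show that $s_1$ is good.

*Step 1: Motion on $[s,s_1)$ is nearly straight.* There are at most $2mL$ nodes with times in $(s,s_1)$. By the Cauchy–Schwarz inequality,
$$L\sqrt m\sum_{s<t_e<s_1}\sigma_e\le\frac{\sqrt{2m^2L^3\Lambda^{1/4}M}}s=\sqrt2\,m\,\Lambda^{-1/8}\le1 \tag{11}$$
for large $\Lambda$. By (5), every value of agent $i$ that is active during $[s,s_1)$ lies within $1/L$ of $y_i^+(s)$, except possibly $y_i^-(s)$. That value is within $4/\sqrt\delta$ of $y_i^+(s)$ by (10), and it is inactive from time $s+T$ on. Hence
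$$\|\tilde p_i(t)-\tilde p_i(s)-(t-s)y\|\le c \tag{12}$$
for $t\in[s,s_1)$ and every convex combination $y$ of $y_i^\pm(t)$.

*Step 2: Interacting agents share a nearly feasible point.* Suppose that $i$ senses $j$ at a node $e$ with $s<t_e<s_1$. Apply (12) to $i$ with $y=w_e$, and to $j$ with $y=x_j(t_e)$. By (5) and (11), $(t_e-s)\|w_e-x_j(t_e)\|\le1$. Therefore $\|\tilde p_i(s)-\tilde p_j(s)\|\le c$.

Form the undirected graph of all such pairs. In each of its components choose an agent $k$, and set $z_i=q_k(s)$ for every member $i$. Then $\|sz_i-\tilde p_i(s)\|\le c$, so $d(z_i,C_i)\le c/s$. Summing (9) gives
$$s^2F_z(t)+\tfrac\delta2S(t)\le s^2F_z(s)+cL,\qquad s\le t<s_1 .$$
By (12) and the triangle inequality, $|s\sqrt{F_z(t)}-W(t)|\le c$ on the same interval. Since $W(s)\le M$ and $1\le L\le M$, it follows that
$$W(t)^2+\tfrac\delta2S(t)\le M^2+cM,\qquad s\le t<s_1. \tag{13}$$

*Step 3: The events at $s_1$.* Use instead the components of the sensing graph at time $s_1$, with $z_i=q_k(s_1)$ for a chosen member $k$. Then $d(z_i,C_i)\le m/s_1$. Also $|s_1\sqrt{F_z}-W|\le m$, both just before and just after these events. One application of (9) extends (13) to $t=s_1$, with a larger constant $c_*$ in place of $c$.

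*Step 4: The time $s_1$ is good.* Take $\Lambda$ so large that $\frac\delta2\Lambda^{1/4}\ge c_*$. Then (13) gives $W\le2M$ on $[s,s_1]$. If $S(s_1)>\Lambda^{1/4}M$, it also gives $W(s_1)\le M$. Otherwise $s_1=s+L$, and
$$W(s_1)^2\le M^2+c_*M\le M^2+\sqrt\Lambda\,M=\Lambda^2s_1 .$$
So $s_1$ is good in both cases.

The time $s_1$ is either a later event time or at least $s+1$. Good times are therefore unbounded, and $W(t)\le2\Lambda\sqrt t$ for all $t\ge\tau$. Together with the first inequality in (10), this gives
$$\|x_i(t)-q_i(t)\|\le c\Lambda/\sqrt t .$$
Since $\dot q_i=(x_i-q_i)/t$, the function $q_i$ has a limit $x_i^*\in C_i$, and $\|q_i(t)-x_i^*\|\le2c\Lambda/\sqrt t$. Undoing the shift and the scaling yields (4). Agents with different limits separate, as in the proof of Theorem 1. ∎

### E. Cohesion

**Proof of Theorem 3:** (a) We may assume $\gamma\le1$. By compactness, $\omega(\rho)\le c\rho^\gamma$ for all $\rho$. Here positive constants $c$ may depend on $m$, $T$, $\gamma$ and the sets. Let $t_*\le\infty$ be the first time at which a pair in $\mathbb G_0$ reaches distance $r$.

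Let $\Delta(t)$ be the diameter of the active values, and put
$$\Phi(t)=\min_{z\in C}\max_{i,\pm}\|y_i^\pm(t)-z\|^2 .$$
The function $\Phi$ is nonincreasing, and
$$\tfrac12\Delta\le\sqrt\Phi\le\omega(\Delta)+\Delta\le c\Delta^\gamma. \tag{14}$$

Let $L=2T(m+2)$ and $2T\le t<t_*-L$. Put $a_t=\Phi(t-2T)$ and $b_t=\Phi(t+L)$. Let $E$ be the set of nodes with times in $(t-2T,t]$, and let $S=\sum_{e\in E}\sigma_e^2$.

By (5), the values of one agent's nodes in $E$ and of their predecessors differ by at most $c\sqrt S$. Each agent senses all its neighbors in $\mathbb G_0$ at some time in $(t-T,t]$, when their states are convex combinations of such values. By (5) and the connectivity of $\mathbb G_0$, we get $\Delta(t)^2\le cS$.

Run the natural walk from any node active at time $t+L$. Stop it at the first node with time at most $t-2T$, which is active at time $t-2T$. The walk visits each $e\in E$ with probability bounded below in terms of $m$ and $T$. Indeed, it can reach a node of the owner of $e$ with time greater than $t$ in at most $m-1$ steps along $\mathbb G_0$, each of probability at least $1/(2m)$. It can then follow a bounded number of predecessors. Sum Lemma 1 along the walk, with $z\in C$ attaining $\Phi(t-2T)$. This gives $S\le c(a_t-b_t)$, and hence
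$$\Delta(t)^2\le c\,(a_t-b_t). \tag{15}$$

Put $\eta=1/(2\gamma)\in[\frac12,1)$. We claim that
$$\Delta(t)\le c\big(a_t^{1-\eta}-b_t^{1-\eta}\big). \tag{16}$$
This is trivial if $\Delta(t)=0$. Otherwise, if $b_t\ge a_t/2$, then $a_t^\eta\le c\Delta(t)$ by (14). So (15) gives $\Delta(t)\le c(a_t-b_t)a_t^{-\eta}$, and concavity gives (16). If $b_t<a_t/2$, then (16) follows from $\Delta(t)\le2\sqrt{a_t}\le ca_t^{1-\eta}$.

Integrate (16), whose right side telescopes. The omitted times have total length at most $L+2T$, and there we use $\Delta\le2\sqrt{\Phi(0)}$. Thus
$$\int_0^{t_*}\Delta(t)\,dt\le c\,\Phi(0)^{1-\eta}\le c\,V_0^{2\gamma-1}.$$
This integral bounds the change in every pairwise distance up to time $t_*$. For small $V_0$, it is less than the smallest margin $r-\|p_i(0)-p_j(0)\|$ over the pairs in $\mathbb G_0$. Then $t_*=\infty$.

(b) Fix $r$, place all agents at one point, and take $t_{ik}=k$. Assumption 2 holds with $T=1$. By cohesion, for all sufficiently small $\rho$, every trajectory with $V_0\le\rho$ converges to a point of $C$. Inequality (4), with $t=0$ and $\tau=r/\rho$, gives
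$$d(x_1(0),C)\le2K\sqrt{r\rho}.$$
So $\limsup_{\rho\to0}\omega(\rho)/\sqrt\rho\le2K\sqrt r$. The constant $K$ does not depend on $r$, and $r$ is arbitrary.

(c) By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A semialgebraic function on $(0,1)$ either vanishes near $0$ or is asymptotic at $0$ to $a\rho^\gamma$, with $a\ne0$ and $\gamma$ rational [22]. Hence $\omega(\rho)=o(\rho^{1/2})$ implies the condition in (a). ∎

## VI. CONCLUDING REMARKS

When sensing has a limited range, the motion of a constrained flock supplies what feasibility and connectivity assumptions were used for. This gives convergence for interval constraints on headings and for compact convex constraints on velocities. With reciprocity it gives the optimal uniform exponent for velocities, and that bound in turn identifies which compact semialgebraic constraints a flock can satisfy without losing links.

Three questions are left open. We have proved no rate for the heading model or for sensing that is not reciprocal. We do not know whether velocities can become unbounded when the sets are unbounded, have no common point, and Assumption 2 fails. Finally, our proof of Theorem 2 gives $K=m^{O(mT)}$, and the optimal dependence on $m$ and $T$ is unknown.
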